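# On Tight Examples for Directed Cuts in Acyclic Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factor-4 gap examples of Khandekar, Kimbrel, Makarychev and Sviridenko for graph pricing start from an acyclic digraph in which no directed cut contains more than a $1/4+o(1)$ fraction of the arcs. We determine how small this error term can be when parallel arcs are allowed. Among acyclic multigraphs with $m$ arcs, the least possible size of a maximum directed cut is

$$\frac m4+\Theta\big(m^{3/5}(\log\log m)^{2/5}\big).$$

The second term was previously known only to lie between $\Omega(m^{3/5})$ and $O(m^{3/4})$. The iterated logarithm is caused by integrality: for real arc weights that are at least 1 and sum to $m$, the answer is $m/4+\Theta(m^{3/5})$.

These results settle the multigraph and weighted cases of a problem of Ai, Gerke, Gutin, Yeo and Zhou. They also determine the order of the second term in the worst-case optimum of Restricted Maximum Acyclic Subgraph on multigraphs.

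## 1 Introduction

In the graph pricing problem, a seller puts nonnegative prices on the vertices of a graph. Each edge is a buyer, who pays for both endpoints if their total price is within his budget. Let $\mathrm{Rev}(v)$ be the most that item $v$ can earn when all other items are free. The sum $\sum_v\mathrm{Rev}(v)$ bounds the optimal profit from above, and Balcan and Blum [3] showed how to earn a quarter of it.

Khandekar, Kimbrel, Makarychev and Sviridenko [11] proved that this bound and a natural linear program both have gap 4. They turn an acyclic digraph into an instance of a labeling problem, Restricted Maximum Acyclic Subgraph, and then into a weighted pricing instance. Profits in that instance correspond to directed cuts. The quality of the example therefore depends on how close the largest directed cut of an acyclic digraph can be to a quarter of its arcs. We study this question for digraphs with parallel arcs or weights.

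For a digraph $D$ of total arc weight $m$, define the *surplus* $s(D)$ as the weight of a maximum directed cut minus $m/4$. Let $s_{\rm int}(m)$ be the least surplus of an acyclic multigraph with $m$ arcs. Let $s_{\rm real}(m)$ be the infimum of the surplus over acyclic digraphs whose arc weights are real, are at least 1, and sum to $m$.

### 1.1 Related work

The digraphs used in [11] are due to Alon, Bollobás, Gyárfás, Lehel and Scott [2]. They constructed simple acyclic digraphs with surplus $O(m^{4/5})$ and proved a lower bound of $\Omega(m^{3/5})$. Ai, Gerke, Gutin, Yeo and Zhou [1] showed that

$$m^{3/5}/24\le s_{\rm real}(m)\le s_{\rm int}(m)=O(m^{3/4}).$$

Their Open Problem 3.4 asks for the correct exponents for weighted digraphs, multigraphs and simple digraphs.

Lee [12] used the digraphs of [2] to prove that graph pricing is Unique-Games-hard to approximate within any factor below 4. Approximation algorithms for Restricted Maximum Acyclic Subgraph appear in [7, 10].

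Undirected simple graphs with small maximum cut have been studied by spectral methods in [4, 8, 9, 14]. Our lower bound borrows two ideas from that work. One is to round a spectral projection to a cut, as in Räty, Sudakov and Tomon [14]. The other is to pass repeatedly to subsets represented by shorter vectors, in the spirit of Balla, Hambardzumyan and Tomon [4].

### 1.2 Our results and techniques

We first prove that $s_{\rm int}(m)=O(m^{3/5}(\log\log m)^{2/5})$ and $s_{\rm real}(m)=\Theta(m^{3/5})$ (Section 3). The examples in [1, 2] are assembled from transitive tournaments. We generalize this by taking the vertices to be the steps of a monotone walk in $\mathbb R^d$, and the arc weights to be the inner products of the steps. The surplus is small if the steps are short, the walk stays near a sphere, and its endpoints are nearly antipodal.

A real walk can stay exactly on the sphere. A lattice walk cannot do so as cheaply, so we add coordinates that correct its error. Each group of new coordinates roughly squares the relative error, and $O(\log\log m)$ groups suffice.

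We then show that this loss is necessary: $s_{\rm int}(m)=\Omega(m^{3/5}(\log\log m)^{2/5})$ (Section 4). A multigraph of small surplus is represented by short vectors with integer inner products. If the vectors are too short, integrality forces a large set of vertices to have almost identical neighborhoods. The early and late vertices of that set cannot all have nearly equal indegree and outdegree, which contradicts small surplus.

Section 5 draws the consequences for the constructions of [11]. Our examples use parallel arcs or weights, and we do not address the exponent for simple digraphs.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and $\tilde O$, $\tilde\Theta$ hide polylogarithmic factors. We number the vertices of an acyclic digraph $D$ so that all arcs go from smaller to larger vertices. Let $a_{uv}=a_{vu}$ be the weight between $u$ and $v$. The *imbalance* of $v$ is

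$$b_v=\sum_{u>v}a_{uv}-\sum_{u<v}a_{uv}.$$

For $x\in\{\pm1\}^V$, the directed cut from $\{x=1\}$ to $\{x=-1\}$ has weight

$$\frac m4+\frac14\Big(\sum_v b_vx_v-\sum_{u<v}a_{uv}x_ux_v\Big).\tag{1}$$

For $I\subseteq V$, let $\mathrm{sp}(I)$ be the weight of a maximum undirected cut of $D[I]$ minus half the weight of $D[I]$. Clearly $\mathrm{sp}(V)\le 2s(D)$. Combining cuts with independent random signs shows that $\mathrm{sp}$ is monotone, and superadditive on disjoint sets.

The first lemma is a variant of [1, Lemma 2.7].

**Lemma 2.1.** *We have $\sum_v|b_v|\le4\sqrt{m\,s(D)}$.*

*Proof.* Let $B=\sum_v|b_v|$ and $t=B/(2m)\le1$. Choose the $x_v$ independently with means $t\,\mathrm{sgn}(b_v)$. By (1), $4s(D)\ge tB-t^2m=B^2/(4m)$. □

**Lemma 2.2.** *Let $D$ be an acyclic multigraph with $m\ge2$ arcs and no isolated vertices. There are vectors $z_v$ with $\langle z_u,z_v\rangle=a_{uv}$ for $u\ne v$, $|z_v|\ge1$, and $\sum_v|z_v|^2=O(s(D)\log m)$.*

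*Proof.* Let $A=(a_{uv})$, with zero diagonal. Charikar and Wirth [5] showed that the maximum of $-\sum a_{uv}\langle y_u,y_v\rangle$ over unit vectors is at most $O(\log|V|)$ times its maximum over signs. The latter maximum is $4\,\mathrm{sp}(V)$. By semidefinite duality, there is a diagonal matrix $Q$ of trace $O(s(D)\log m)$ with $A+Q\succeq0$.

A connected multigraph on $k$ vertices has $\mathrm{sp}\ge(k-1)/4$ [13], so $|V|\le16s(D)$. Take vectors whose Gram matrix is $A+Q+\mathrm{Id}$. □

## 3 Construction from Walks near a Sphere

A *walk* is a coordinatewise nondecreasing sequence $p(0),\dots,p(n)$ in $\mathbb R^d$. We call its coordinates *counters*. Its *steps* are $z_t=p(t)-p(t-1)$, and its *energy* is $E(t)=|p(t)|^2-|p(0)|^2$. The walk is *balanced* if $E(n)=0$, and *integral* if it lies in $\mathbb Z^d$. Define

$$\text{error}=\max_t|E(t)|,\qquad \text{offset}=|p(0)+p(n)|^2,\qquad \text{cost}=\sum_t|z_t|^2 .$$

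The digraph of the walk has vertices $1,\dots,n$ and an arc of weight $\langle z_u,z_v\rangle\ge0$ from $u$ to $v$ whenever $u<v$. Arcs of weight zero are omitted. An integral walk gives a multigraph.

**Lemma 3.1.** *The digraph of a walk with $n$ steps has total weight $(|p(n)-p(0)|^2-\mathrm{cost})/2$. Its surplus is at most $(\mathrm{offset}+\mathrm{cost})/8+n\cdot\mathrm{error}/2$.*

*Proof.* The first claim follows by expanding $|\sum_t z_t|^2$. Put $\omega=p(0)+p(n)$. Then

$$b_t=\langle z_t,\ \omega-p(t)-p(t-1)\rangle=\langle z_t,\omega\rangle-(E(t)-E(t-1)).$$

With $Y=\sum_t x_tz_t$, the bracket in (1) is therefore at most

$$\langle Y,\omega\rangle-\tfrac12|Y|^2+\tfrac12\,\mathrm{cost}+2n\cdot\mathrm{error}.$$

The first two terms sum to at most $|\omega|^2/2$. □

### 3.1 Banks of counters

Let $\Delta,g,R$ be positive integers such that $\Delta$ divides $g$ and $g$ divides $R$. Put $K=R/g$. Let $\rho_0,\rho_1,\dots$ be a sequence of *radii* that rises from 0 to $R$ in increments of $\Delta$, stays at $R$ for any number of terms, and falls to 0 in decrements of $\Delta$.

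A *bank* with parameters $(R,g,\Delta)$ has counters indexed by integers $c$. Counter $c$ is *active* in round $e$ if

$$(c+e)g<\rho_e\quad\text{and}\quad(c+e+1)g>-\rho_e.\tag{2}$$

In that case it climbs by unit *moves* through the interval

$$[(c+e)g,\ (c+e+1)g]\cap[-\rho_e,\rho_e].$$

Counters that are never active are discarded. Rounds are performed in order. Within a round, the moves of different counters may be interleaved freely.

**Lemma 3.2.**

*(i) The intervals of each counter fit end to end, and the offset of the bank is $O(K^2R\Delta)$.*

*(ii) A round of radius $\rho$ has $2\rho$ moves, and their energy changes sum to zero. Suppose that the moves made so far in the round have total energy change in $[-2\rho,2\rho]$. Then the remaining moves can be ordered so that the total stays in this interval.*

*Proof.* (i) Both $(c+e)g-\rho_e$ and $(c+e+1)g+\rho_e$ are nondecreasing in $e$. So a counter is active in consecutive rounds, and there are at most $2K$ of them.

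Suppose it is active in rounds $e$ and $e+1$, and let $x=(c+e+1)g$. By (2), $-\rho_e<x<\rho_{e+1}$. All three numbers are multiples of $\Delta$, so $-\rho_{e+1}\le x\le\rho_e$. Hence the first interval ends at $x$ and the second begins there.

If $e$ is the counter's first active round, then $(c+e)g\le-\rho_{e-1}$, so the counter starts within $\Delta$ of $-\rho_e$. Similarly, it ends within $\Delta$ of the radius of its last round. Its initial and final values therefore sum to $O(K\Delta)$. All but $O(R/\Delta+K)=O(R/\Delta)$ counters run exactly from $-R$ to $R$. This gives the bound on the offset.

(ii) The round contains one move from $x$ to $x+1$ for each integer $-\rho\le x<\rho$. This move changes the energy by $2x+1$, and these changes sum to zero. Within the round, all moves of a given counter change the energy in the same direction. Thus, whenever the running total is nonzero, some counter has a next move of the opposite sign, and we make that move. When the total is zero, we make any move. □

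We call the procedure in (ii) *draining* the round.

### 3.2 Reducing the error

**Lemma 3.3.** *Let $R,g,\Delta,K$ be as above. Consider a balanced integral walk with error at most $R$. By adding new counters, and $O(R^2/\Delta)$ steps in which the old counters rest, we can obtain a balanced integral walk with error at most $2^{16}g$. The new counters make $O(1)$ unit moves in total per step, and the offset grows by $O(K^2R\Delta)$.*

*Proof.* Let $C=10^4$. Take two identical banks with parameters $(R,g,\Delta)$, and list their nonempty rounds alternately. Consecutive radii in this list differ by a factor of at most 2.

There is one *phase* for each round in the list. In a phase, let $\rho$ be the radius of the current round, and let $\rho'$ be the radius of the next round, which belongs to the other bank. In the last phase put $\rho'=\rho=\Delta$. A phase ends when the current round is complete. Each of its steps consists of three actions.

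1. If $\rho=\rho'=R$ and the old walk is unfinished, perform its next step.
2. Drain $C$ moves of the current round, or all its remaining moves if there are fewer.
3. If $\rho'\ge Cg$, make at most 62 moves of the next round so that the total energy $E$ satisfies $|E|\le3g$.

We keep the radii at $R$ just long enough for the old walk to finish. Since that walk is balanced, its energy $E_{\rm old}$ always satisfies $|E_{\rm old}|\le\rho'$.

We show by induction that the actions are possible and that $|E|\le5Cg$ after every step. The induction hypothesis includes that, at the start of each phase, the energy already contributed by the current round lies in $[-2\rho,2\rho]$. This makes draining possible.

Suppose first that $\rho'<Cg$. The next round is untouched, and $|E|\le\rho'+2\rho\le5Cg$ throughout the phase.

Now suppose that $\rho'\ge Cg$. Before a step, $|E|\le5Cg\le 5\rho'$. Actions 1 and 2 change $E$ by at most $2\rho'+4\rho$, so afterwards $|E|\le15\rho'$. The phase has at most $4\rho'/C+1$ steps. Hence action 3 uses at most $62(4\rho'/C+1)\le\rho'/10$ moves during the whole phase.

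Let $k=\lfloor\rho'/g\rfloor$. For each $-k\le i<k$, the next round has a counter that traverses $[ig,(i+1)g]$. Each of its moves changes the energy by an amount within $g$ of $(2i+1)g$. At most $k/5$ of these counters have used up their $g$ moves.

For an integer $d$ with $|d|\le k/2$, at least $3k/2$ ordered pairs of indices satisfy $i+i'+1=d$. So one such pair consists of two distinct counters that can still move. Moving both changes $E$ by an amount within $2g$ of $2dg$.

Choose the permitted $d$ closest to $-E/(2g)$. After the two moves, either $|E|\le3g$, or $|E|$ has dropped by at least $(k-3)g\ge\rho'/2$. Thus 31 pairs of moves suffice for action 3. At the end of the phase, the next round has contributed energy $E-E_{\rm old}$, of absolute value at most $3g+\rho'\le2\rho'$. This completes the induction.

All rounds are eventually completed, so the new walk is balanced. The old walk rests during $O(R/\Delta)$ phases, each of $O(R)$ steps. Lemma 3.2(i) bounds the added offset. □

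### 3.3 Multigraphs

**Theorem 3.4.** $s_{\rm int}(m)=O(m^{3/5}(\log\log m)^{2/5})$.

*Proof.* Let $R$ be a large power of two. Choose powers of two $\sigma$ and $\Delta$ with $\sigma^2=\Theta(\log\log R)$ and $\Delta^2=\Theta(R\sigma)$. Put $N=R^2/\Delta$.

Level 0 is a bank with parameters $(R,R,\Delta)$ and a single round of radius $R$. We drain its rounds at one move per step. This gives a balanced walk with $2N$ steps, error at most $2R$ and offset $O(R\Delta)$. Its counters run from $-\rho_e$ to $\rho_{e+1}$, so its squared displacement is $\Theta(NR)$.

Define $\theta_1=1$ and $\theta_{j+1}=2\theta_j^2$. For $j=1,2,\dots$, as long as $\theta_j\le R^{1/3}$, add level $j$ by applying Lemma 3.3 with

$$R_j=\frac{2R}{\theta_j},\qquad g_j=\frac{R}{2^{16}\theta_j^2},\qquad \Delta_j=\frac{\Delta}{2^j\theta_j}.$$

There are $\Theta(\log\log R)$ such levels, and $2^j=O(\log R)$ for each. The parameters are thus powers of two with $1\le\Delta_j\le g_j\le R_j$. Level $j$ reduces the error bound from $R_j$ to $2^{16}g_j=R_{j+1}$. It adds $O(N2^j/\theta_j)$ steps and $O(R\Delta/2^j)$ offset.

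After each level $j$ with $1\le j\le\log_2\sigma$, and before adding the next, merge consecutive steps in pairs. Merging preserves balance and offset, and does not increase the error.

When these levels are finished, the error is at most $2R^{2/3}$. Apply Lemma 3.3 twice more, with powers of two of orders $(R^{2/3},R^{1/3},1)$ and $(R^{1/3},1,1)$ as parameters. This adds $O(R^{4/3})$ steps and offset, and leaves error $O(1)$.

Since $\sum_j4^j/\theta_j$ converges, the final walk has $O(N/\sigma)$ steps. Its offset is $O(R\Delta)$. In one step, the counters of level $j$ make $O(1+\sigma/2^j)$ moves in total. Different levels use different coordinates, so each step has squared length $O(\sigma^2+\log\log R)=O(\sigma^2)$. The cost is therefore $O(N\sigma)=O(R\Delta)$.

Each level makes $O(N)$ moves, and each of its counters travels at most twice the level's largest radius. These radii sum to $O(R)$ over all levels, so the squared displacement remains $\Theta(NR)$. By Lemma 3.1, the multigraph has

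$$m=\Theta(NR)=\Theta(R^{5/2}\sigma^{-1/2}),\qquad s=O(R\Delta)=O(R^{3/2}\sigma^{1/2})=O(m^{3/5}\sigma^{4/5}).$$

To reach an arbitrary $m$, take disjoint unions, under which surplus is additive. Repeatedly choose an example that uses a constant fraction, at most half, of the arcs still needed. Finish with $O(1)$ parallel arcs. The surpluses are bounded by a geometric series. □

### 3.4 Real weights

**Theorem 3.5.** *$s_{\rm real}(m)=\Theta(m^{3/5})$. Moreover, for infinitely many $n$ there is an acyclic digraph on $n$ vertices with arc weights in $[1,O(1)]$, total weight $\Theta(n^{5/3})$ and surplus $O(n)$.*

*Proof.* The lower bound is [1, Theorem 3.3]. For the construction, let $r$ be large and put $\rho_e=r\min(e,2r-e)$ for $1\le e<2r$. For each pair of consecutive radii $\rho,\rho'$ there is one stage. Put $H=5\max(\rho,\rho')^2$. During the stage, as $\tau$ runs from 0 to 1, three counters follow the curves

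$$f_1=-\sqrt{\rho'^2+H(1-\tau)},\qquad f_2=(\tau-1)\rho+\tau\rho',\qquad f_3=\sqrt{2\rho^2+H\tau-f_2^2}.$$

The sum of their squares is constant. The derivative of $f_2^2$ is at most $4H/5$ in absolute value, so all three curves have positive derivatives of order $\rho$.

In the next stage, the first counter takes the second role, the second takes the third role, and a new counter takes the first. The values match at the transition. A counter that plays all three roles starts at $-\sqrt6\rho+O(r)$ and ends at $\sqrt6\rho+O(r)$. The four other counters have values $O(r)$ throughout. The offset is therefore $O(r^3)$.

Divide each stage into $\rho$ equal time steps. Scale the walk by a constant so that all nonzero coordinate increments lie in $[1,O(1)]$. The walk has $n=\Theta(r^3)$ steps, error 0, cost $O(r^3)$ and squared displacement $\Theta(r^5)$. Lemma 3.1 gives the stated digraph. Disjoint unions, finished with one arc of bounded weight, give every large total weight. □

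## 4 The Matching Lower Bound

Integrality enters through the next lemma. Given vectors $z_v$ and an index set $X$, let $\mathrm{Cov}(X)$ be the covariance matrix of $z_v$ for uniformly random $v\in X$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.1.** *There is an absolute constant $\eta>0$ with the following property. Let $n$ be large and put $\Lambda=\log^8n$. Let $(z_v)_{v\in W}$ be at most $n\Lambda$ vectors with $|z_v|^2\le\Lambda$ and $\langle z_u,z_v\rangle\in\mathbb Z$ for $u\ne v$. Let $P$ project onto the eigenspaces of $\sum_{v\in W}z_vz_v^{\mathsf T}$ with eigenvalues at least $n^{9/10}$.*

*Suppose that $U\subseteq W$, that $|U|\ge n/\Lambda$, and that $|Pz_v|^2\le\eta\log\log n$ for all $v\in U$. Then there are $X\subseteq U$ and $\delta\in[n^{-1/10},e^{-\sqrt{\log n}}]$ such that*

$$|X|\ge\delta^{0.01}n\qquad\text{and}\qquad\|\mathrm{Cov}(X)\|_F\le\delta^{0.4}.$$

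Its proof is in Appendix A. Note that every fixed positive power of $1/\delta$ grows faster than every power of $\log n$.

**Theorem 4.2.** $s_{\rm int}(m)=\Omega(m^{3/5}(\log\log m)^{2/5})$.

*Proof.* Let $\varepsilon>0$ be a small constant and let $m$ be large. Suppose that an acyclic multigraph with $m$ arcs has surplus at most $S=\varepsilon m^{3/5}(\log\log m)^{2/5}$. Delete isolated vertices and take the vectors of Lemma 2.2. Put

$$\beta=4\sqrt{Sm},\qquad n=\sqrt\beta=\tilde\Theta(m^{2/5}).$$

*Step 1: choosing a window.* By Lemma 2.1, $\sum_v|b_v|\le\beta$. The number of arcs leaving an initial segment of the vertex order is the sum of the imbalances in that segment, so it is at most $\beta/2$. In particular, all degrees are at most $\beta$.

Split the order into intervals, called *windows*, each with degree sum in $[2\beta,3\beta]$, except possibly a smaller last one. There are $J=\Theta(m/\beta)$ full windows, and each spans at least $\beta/2$ arcs. For a window $I$, let $I^h$ be the union of the windows at most $h$ positions away from it.

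Over the full windows $I$, we have the following averages.

- The average of $\mathrm{sp}(I)$ is at most $2S/J$.
- The average of $\sum_{v\in I}|b_v|$ is at most $\beta/J$.
- For $h\ge1$, the average of $\sum_{u\in I^h}|z_u|^2$ is $O(hS\log m/J)$.
- The average number of arcs between $I$ and $V\setminus I^h$ is at most $\beta/h$. Indeed, such an arc crosses at least $h$ window boundaries and is counted for at most two windows, while each boundary is crossed by at most $\beta/2$ arcs.

Here $S/J=O(\varepsilon^{5/4}n\sqrt{\log\log n})$ and $\beta/J=\tilde O(n^{3/2})$. Apply Markov's inequality with factor 4 to the first quantity and with factor $O(\log m)$ to the others. We obtain a full window $I$ such that, for all powers of two $1\le h\le m$,

$$\mathrm{sp}(I)=O(\varepsilon^{5/4}n\sqrt{\log\log n}),\qquad \sum_{v\in I}|b_v|=\tilde O(n^{3/2}),\tag{3}$$

$$\sum_{u\in I^h}|z_u|^2\le hn\log^3n,\qquad \sum_{v\in I,\ u\notin I^h}a_{uv}=\tilde O(n^2/h).\tag{4}$$

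In particular $|I|\le n\log^3n$. Let $W=\{v\in I:|z_v|^2\le\Lambda\}$, with $\Lambda$ and $P$ as in Lemma 4.1.

*Step 2: bounding the projected lengths.* Lemma 2.2 lost a logarithm. We recover it for the quantity $T=\sum_{v\in W}|Pz_v|^2$.

Let $M$ be the Gram matrix of $(z_v)_{v\in W}$, and let $\Pi$ project onto its eigenspaces with eigenvalues at least $n^{9/10}$. Then $T=\operatorname{tr}(M\Pi)$ and $\operatorname{rank}\Pi=\tilde O(n^{1/10})$.

The matrix $\mathrm{Id}-\Pi+\operatorname{diag}\Pi$ is positive semidefinite with unit diagonal. Random hyperplane rounding [6] of this matrix separates $u$ and $v$ with probability $1/2+\arcsin(\Pi_{uv})/\pi$. We have $\arcsin x\ge x-x^2$ on $[-1,1]$, and $0\le M_{uv}\le\Lambda$. Hence

$$2\pi\,\mathrm{sp}(I)\ge\sum_{u\ne v}M_{uv}(\Pi_{uv}-\Pi_{uv}^2)\ge T-2\Lambda\operatorname{rank}\Pi.$$

By (3), $T=O(\varepsilon^{5/4}n\sqrt{\log\log n})$.

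*Step 3: finding many short projections.* Since $I$ spans at least $\beta/2$ arcs, $|\sum_{v\in I}z_v|\ge n$. So some unit vector $\zeta$ satisfies

$$\sum_{v\in I}\langle z_v,\zeta\rangle\ge n.$$

Put $\ell=\eta\log\log n$. We remove three groups of vertices from this sum.

- The vertices outside $W$ contribute at most $n\log^3n/\sqrt\Lambda=o(n)$, by (4).
- The vertices of $W$ with $|Pz_v|^2>\ell$ contribute at most $T/\sqrt\ell+\sqrt{n^{9/10}|W|}$. The first term bounds the sum of their lengths $|Pz_v|$. The second bounds the length of the sum of their vectors $z_v-Pz_v$. The total is at most $n/2$ if $\varepsilon$ is small enough.
- The remaining vertices with $\langle z_v,\zeta\rangle\le1/\Lambda$ contribute at most $|I|/\Lambda=o(n)$.

Let $U$ be the set of vertices left. They contribute at least $n/3$ in total and at most $\sqrt\Lambda$ each, so $|U|\ge n/\Lambda$.

Take $X$ and $\delta$ from Lemma 4.1, and let $y$ be the mean of $z_v$ over $X$. Then $|y|\ge\langle y,\zeta\rangle\ge1/\Lambda$. For every vector $\xi$, the covariance bound gives

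$$\mathbb E_{v\in X}|\langle z_v-y,\xi\rangle|\le\delta^{0.2}|\xi|.\tag{5}$$

*Step 4: the contradiction.* Let $h$ be a power of two in $[\delta^{-0.1},2\delta^{-0.1}]$. We compare

$$b_v=\sum_{u\in V}\mathrm{sgn}(u-v)\langle z_v,z_u\rangle\qquad\text{with}\qquad\varphi(v)=\sum_{u\in I^h}\mathrm{sgn}(u-v)\langle y,z_u\rangle .$$

By (3), (4), (5) and $|z_u|\le|z_u|^2$,

$$\mathbb E_{v\in X}|\varphi(v)|\le\frac{\tilde O(n^{3/2}+n^2/h)}{|X|}+\delta^{0.2}hn\log^3n=\tilde O(\delta^{0.09}n).$$

Split $X$ into three consecutive parts $X_1,X_2,X_3$, each of size at least $|X|/4$. There are $v\in X_1$ and $v'\in X_3$ with $|\varphi(v)|,|\varphi(v')|=\tilde O(\delta^{0.09}n)$.

On the other hand, $\langle y,z_u\rangle\ge0$ for every $u$, since all inner products among the vectors $z$ are nonnegative. Using (5) with $\xi=y$, we get

$$\varphi(v)-\varphi(v')\ge2\sum_{u\in X_2}\langle y,z_u\rangle\ge|X|\Big(\frac{|y|^2}2-2\delta^{0.2}|y|\Big)\ge\frac{\delta^{0.01}n}{4\Lambda^2}.$$

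These bounds are incompatible for large $n$. □

## 5 Consequences for the Gap Constructions

In Restricted Maximum Acyclic Subgraph, as defined in [11], the vertices of a digraph have pairwise disjoint lists $S_v$ of positive integers. Each vertex receives a label from $S_v\cup\{0\}$. The goal is to maximize the number of arcs along which the label increases.

**Corollary 5.1.** *Among instances on loopless multigraphs with $m$ arcs and finite nonempty lists, the least possible optimum is $m/4+\Theta(m^{3/5}(\log\log m)^{2/5})$.*

*Proof.* For the upper bound, take the multigraph of Theorem 3.4. As in [11], assign lists that decrease along the topological order. An arc is then satisfied exactly when its tail has label 0 and its head does not. So the optimum equals the size of a maximum directed cut.

For the lower bound, use only the labels $0$ and $\max S_v$. Suppose that $k$ arcs $(u,v)$ have $\max S_u<\max S_v$. A uniformly random labeling satisfies $m/4+k/4$ arcs in expectation. The other $m-k$ arcs form an acyclic multigraph, so some labeling satisfies at least $(m-k)/4+s_{\rm int}(m-k)$ arcs. By Theorem 4.2, the larger of these two values has the claimed form. □

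The pricing LP of [11] chooses a price distribution for each item and, for each buyer, a coupling of the distributions of his two items. It maximizes the total expected payment. Below, parallel buyers have separate couplings.

**Corollary 5.2.** *For infinitely many $n$, there is a pricing instance with $n$ items and weighted parallel buyers on which both this LP and $\sum_v\mathrm{Rev}(v)$ are at least $4-O(n^{-2/3})$ times the optimum.*

*Proof.* We apply the reduction of [11], in the form used in [12], to the digraph of Theorem 3.5. Its total weight is $m=\Theta(n^{5/3})$. Let $S_v=\{(n-v)n+1,\dots,(n-v+1)n\}$. For each arc $(u,v)$ and each $l\in S_v$, create a buyer for $\{u,v\}$ with budget $n^l$ and weight $a_{uv}n^{-l}$.

Pricing $v$ at any $n^l$ with $l\in S_v$ shows that $\sum_v\mathrm{Rev}(v)\ge m$. For the LP, give $v$ the uniform distribution on $\{0\}\cup\{n^l:l\in S_v\}$. For each buyer, choose a coupling in which the pair $(0,n^l)$ has probability $1/(n+1)$. This solution has value at least $mn/(n+1)$.

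Now fix prices $p$. Since the lists are disjoint, the earnings of an item as a tail are bounded by a geometric series with sum $O(\max a_{uv})=O(1)$.

Call $v$ *low* if $p_v\le n^{\min S_v-1}$. On an arc $(u,v)$, the head earns at most $(1+2/n)a_{uv}$. It earns at most $2a_{uv}/n$ if it is low, and nothing unless $u$ is low. The profit is therefore at most the weight of a directed cut plus $2m/n+O(n)$, which is at most $m/4+O(n)$. □

## A Proof of Lemma 4.1

Let $\theta\le1/160$ be a small absolute constant, and put $\eta=\theta/4$.

*Choosing a scale.* Put $L=\sqrt{\log n}$ and $\delta_i=\exp(-2^iL)$. Let $q$ be the largest integer with $\delta_q\ge n^{-1/10}$. For large $n$ we have $q\ge\frac12\log\log n$. For $0\le i\le q$, let $P_i$ project onto the eigenspaces of $\sum_{v\in W}z_vz_v^{\mathsf T}$ with eigenvalues at least $\delta_in$. This matrix has trace at most $n\Lambda^2$, so $\operatorname{rank}P_i\le\Lambda^2/\delta_i$.

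For each $v\in U$, choose $j\in\{0,\dots,q\}$ maximizing $\theta j-|P_jz_v|^2$. Since $|P_qz_v|^2\le\theta q/2$, we have $j\ge q/2$. Some set $X_0\subseteq U$ of size at least $|U|/(q+1)\ge\delta_0n$ has a common value of $j$.

Put $\delta=\delta_j$, and $x_v=P_jz_v$ for $v\in W$. By the choice of $j$,

$$|x_v-P_iz_v|^2\le\theta(j-i)\qquad(v\in X_0,\ 0\le i\le j).\tag{6}$$

*Using integrality.* Call a pair $(u,v)\in W^2$ *bad* if $u=v$ or $|\langle z_u,z_v\rangle-\langle x_u,x_v\rangle|>1/10$. The squares of these differences, over all pairs, add up to the sum of the squares of the eigenvalues below $\delta n$. That sum is at most $\delta n^2\Lambda^2$. Hence there are at most $100\delta n^2\Lambda^2+n\Lambda\le\delta^{0.95}n^2$ bad pairs.

Suppose that $|X|\ge\delta^{0.01}n$. Suppose also that, for some vector $y$, all but a $\gamma$ fraction of the pairs in $X^2$ satisfy $|\langle x_u-y,x_v-y\rangle|\le1/10$. We claim that

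$$\|\mathrm{Cov}(X)\|_F^2\le16\Lambda^2(\gamma+\delta^{0.93}).\tag{7}$$

To see this, choose $u,u',v,v'\in X$ independently and let $F=\langle z_u-z_{u'},z_v-z_{v'}\rangle$. Then $\mathbb EF^2=4\|\mathrm{Cov}(X)\|_F^2$ and $|F|\le4\Lambda$. With probability at least $1-4(\gamma+\delta^{0.93})$, none of the four pairs in $\{u,u'\}\times\{v,v'\}$ is bad or violates the assumed inequality. In that case $F$ is an integer of absolute value at most $8/10$, so $F=0$. This proves (7).

*Shrinking a ball.* Suppose that $X\subseteq X_0$, that $|X|\ge\delta^{0.01}n$, and that $|x_v-y|^2\le t$ for all $v\in X$, where $1/10\le t\le\theta q/2$. Put $k=\lfloor t/(8\theta)\rfloor$ and $i=j-k$. Then $2\le k\le j$, so $\delta\le\delta_i^4$.

We claim that for at least $\delta_i^3|X|$ indices $v\in X$, the vectors $x_v$ lie in a common ball of squared radius $t-1/(200t)$. There are two cases.

First, suppose that more than a $2\delta_i^2$ fraction of the pairs have $|\langle x_u-y,x_v-y\rangle|>1/10$. Then, for some $v\in X$ and some sign, the set

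$$Y=\{u\in X:\pm\langle x_u-y,x_v-y\rangle>1/10\}$$

has size at least $\delta_i^2|X|$. The mean $y'$ of $x_u$ over $Y$ satisfies $|y'-y|^2\ge1/(100t)$. So the mean of $|x_u-y'|^2$ over $Y$ is at most $t-1/(100t)$. By Markov's inequality, at least a $1/(200t^2)\ge\delta_i$ fraction of $Y$ lies in the required ball around $y'$.

Otherwise, (7) gives $\|\mathrm{Cov}(X)\|_F\le7\Lambda\delta_i$. The total variance of $P_iz_v$ over $X$ is then at most

$$\sqrt{\operatorname{rank}P_i}\,\|\mathrm{Cov}(X)\|_F\le7\Lambda^2\sqrt{\delta_i}=o(1).$$

By (6), the total variance of $x_v$ is at most $o(1)+t/8\le t/4$. So half of the vectors lie in a ball of squared radius $t/2\le t-1/(200t)$. This proves the claim.

*Iterating.* Start with $X=X_0$, $y=0$ and $t=\theta q/2$. Apply the claim repeatedly, replacing $t$ by $t-1/(200t)$, until $t<1/10$.

A given value of $k$ occurs at most $1+200(8\theta)^2(k+1)\le2k$ times. Every value that occurs is at least $k_0=\lfloor1/(80\theta)\rfloor$. Thus, at every stage,

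$$\log\frac n{|X|}\le L+\sum_{k\ge k_0}6k\,2^{j-k}L\le\frac{2^jL}{100},$$

provided $\theta$ is small enough and $n$ is large. The condition $|X|\ge\delta^{0.01}n$ therefore holds throughout.

At the end $t<1/10$, so (7) applies with $\gamma=0$. It gives $\|\mathrm{Cov}(X)\|_F^2\le16\Lambda^2\delta^{0.93}\le\delta^{0.8}$. □
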